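\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LA}{\overline L_{\mathrm A}}
\newcommand{\LB}{\overline L_{\mathrm B}}
\newcommand{\LE}{\overline L_{\mathrm{ESF}}}

\title{Anchored Curvature Bounds for Deep Neural Networks\\ with Tightness Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order robustness certificates need an upper bound on the curvature of a network around the input being certified. The compositional theorem of Entesari, Sharifi and Fazlyab supplies such a bound, but it can be arbitrarily loose. We prove a sharper composition rule, which weights each neuron by its exact backpropagated sensitivity at that input, and we derive two polynomial-time bounds. The first controls the anchored curvature constant. It never exceeds the global compositional bound in $\ell_2$, and at any width it is at most $8^K$ times the best global bound that the weights of a $K$-layer network permit. Replacing $8$ by $1.01$ is NP-hard. The second bound holds on a ball, under a checkable condition, and contains no product of layer norms. On Gaussian residual networks whose depth is a small power of their width, it equals the true curvature on the unit ball up to a factor $1+o(1)$. On the same networks, every bound built from per-neuron derivative ranges is too large by a factor $e^{\Omega(\sqrt K)}$.
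\end{abstract}

\section{Introduction}
A small change to the input of a neural network can alter its prediction \cite{Sze}. A Lipschitz constant limits how far the output can move. If the network $f$ is smooth, one can instead compute its gradient at the input and limit how far the gradient can move, using the \emph{curvature constant}, the least $L_{Df}$ with
\[
\|Df(x)-Df(y)\|\le L_{Df}\|x-y\|\qquad\forall x,y.
\]
The main theorem of Entesari, Sharifi and Fazlyab \cite[Theorem 3.1]{ESF} bounds this constant for a composition $h=f\circ g$:
\begin{equation}\label{eq:ESF}
L^{p,q}_{Dh}\le L^{p,q}_{Dg}L_f^q+L^{p,q}_{Df}L_g^pL_g^q.
\end{equation}
They iterate \eqref{eq:ESF} over the layers of a network. They also observe that certificates only need the \emph{anchored} constant, in which $x$ is held at the input of interest, and they leave tighter bounds for deeper networks as an open direction.

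The recursion has two losses. It lets the output be maximally sensitive to whichever neuron is most curved, which is costly in wide networks. It also multiplies worst-case gains across layers, which is costly in deep ones.

\medskip\noindent\textbf{Our Contributions:} We address both losses by using exact derivatives at the anchor.
\begin{itemize}
\item We prove a directional composition rule that implies \eqref{eq:ESF} (Theorem~\ref{thm:comp}).
\item For every network considered in \cite{ESF}, one semidefinite program bounds the anchored curvature of a scalar output. In $\ell_2$ its value never exceeds that of the algorithm of \cite{ESF}. It is at most $8^K$ times the \emph{optimal} global bound for the given weights, whatever the widths and the input dimension (Theorem~\ref{thm:main}). Unless $\mathrm P=\mathrm{NP}$, only the base $8$ can be improved (Theorem~\ref{thm:hard}).
\item If the activations have Lipschitz second derivatives, we give a closed-form bound on a ball that avoids products of layer norms (Theorem~\ref{thm:ball}).
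\item We compare these bounds with the \emph{true} constants of Gaussian residual networks of width $n$ (Theorem~\ref{thm:random}). At fixed depth, the overestimate drops from $\Omega(\sqrt{n/\log n})$ to $O(\sqrt{\log n})$. At depth $K=n^\epsilon$, $0<\epsilon\le1/5$, on the unit ball, it drops from $e^{\Omega(\sqrt K)}$ to $1+o(1)$.
\end{itemize}

\subsection{Related Work}
\paragraph{Curvature Bounds:}
Singla and Feizi \cite{SF} express the Hessian through forward and backward sensitivities and bound both in the worst case. Sharifi and Fazlyab \cite{ShF} refine this with local ranges for the derivatives of each neuron. HiTaB \cite{EF} combines the exact Hessian at a point with a layerwise bound on its Lipschitz constant, and is the closest precursor of Theorem~\ref{thm:ball}. Hessian bounds for Lipschitz-constrained architectures appear in \cite{WKK}. We know of no guarantee for these methods that matches Theorem~\ref{thm:main} or~\ref{thm:random}.

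\paragraph{Lipschitz Constant Calculation:}
Our program is the neuron-wise relaxation of LipSDP \cite{LipSDP}, applied to a weighted vector of pre-activations. We use loop transformations as in LipLT \cite{LipLT}. Wang, Prakriya and Jha \cite{WPJ} analyze Lipschitz relaxations for one hidden layer through Grothendieck's inequality, and our analysis iterates that idea. The hardness proof starts from the cut-norm reduction of Alon and Naor \cite{AN}.

\paragraph{Sensitivities and Random Networks:}
Weighting local errors by an adjoint is classical in numerical analysis \cite{BR}. Liu, Zhu and Belkin \cite{LZB} control the Hessian in the \emph{parameters} by the $\ell_\infty$ norm of backpropagated signals. Near-linearity of random networks in the input underlies \cite{BCGT,MW}, which do not give certificates. The residual scaling of Section~\ref{sec:random} is studied in \cite{MFBV}.

\subsection{Preliminaries and Notation}
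Unmarked norms are Euclidean or spectral, $\|P\|_{\max}=\max_{i,j}|P_{ij}|$, and $P_i$ is row $i$ of $P$. We write $\odot$ for the entrywise product and $p^*$ for the conjugate of $p$. Following \cite{ESF}, the anchored constants of a map $s$ are
\[
L_s^p(x)=\sup_{y\ne x}\frac{\|s(y)-s(x)\|_p}{\|y-x\|_p},\qquad
L_{Ds}^{p,q}(x)=\sup_{y\ne x}\frac{\|Ds(y)-Ds(x)\|_{q\to q}}{\|y-x\|_p}.
\]
Their suprema over $x$ are the global constants $L_s^p$ and $L_{Ds}^{p,q}$. For scalar $f$, the constants $L_{\nabla f}(x)$ and $L_{\nabla f}$ measure inputs in $\ell_p$ and gradients in $\ell_{p^*}$. For $p=2$, $L_{\nabla f}(x,r)$ is the Lipschitz constant of $\nabla f$ on the ball of radius $r$ about $x$.

We study the sequential networks of \cite{ESF}, with biases and a linear readout:
\begin{equation}\label{eq:net}
z^k=W^kx^k+b^k,\qquad x^{k+1}=h^k(x^k)=H^kx^k+G^k\Phi(z^k),\qquad f(x^0)=c^\top x^K,
\end{equation}
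where $0\le k<K$ and $x^k\in\mathbb R^{n_k}$. The vector $z\in\mathbb R^N$ stacks all pre-activations. Neuron $i$ applies an \emph{admissible} activation $\phi_i$: its derivative is $\gamma$-Lipschitz and takes values in $[\alpha,\beta]$, where $0\le\alpha<\beta$. For $p=2$, $\LE$ denotes $\|c\|$ times the output of Algorithm 1 of \cite{ESF}, run with any of its three layer estimates.

\section{Curvature Analysis at an Anchor}
Let $f$ be a difference of logits with $f(x)<0$, and let $\overline L\ge L_{\nabla f}(x)$ be positive. By \cite[Proposition 2.1]{ESF}, $f$ stays nonpositive up to $\ell_p$ distance
\[
\Big(\big(\|\nabla f(x)\|_{p^*}^2-2\overline Lf(x)\big)^{1/2}-\|\nabla f(x)\|_{p^*}\Big)\Big/\,\overline L
\]
from $x$. A bound on $L_{\nabla f}(x,r)$ gives the same radius, capped at $r$. We therefore estimate these two constants.

\subsection{Sensitivity Identities}
Let $\mathcal D$ be the set of diagonal $N\times N$ matrices with diagonal entries in $[\alpha,\beta]$. For $D\in\mathcal D$ with layer blocks $D^k$, put $J_{j,j}=I$ and $J_{k+1,j}=(H^k+G^kD^kW^k)J_{k,j}$. Define $Z_D$, $M_D$ and $\lambda_D$ by their blocks
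\[
Z_D^k=W^kJ_{k,0},\qquad M_D^{kj}=W^kJ_{k,j+1}G^j\quad(j<k),\qquad \lambda_D^k=(J_{K,k+1}G^k)^\top c,
\]
with $M_D^{kj}=0$ for $j\ge k$. These are the input-to-neuron, neuron-to-neuron and neuron-to-output sensitivities. We drop the subscript when $D=\diag\Phi'(z(x))$ holds the slopes at the anchor $x$.

\begin{lemma}\label{lem:id}
For $D,D'\in\mathcal D$ and $E=D'-D$,
\begin{equation}\label{eq:res}
Z_{D'}=Z_D+M_DEZ_{D'},\qquad \lambda_{D'}=\lambda_D+M_D^\top E\lambda_{D'}.
\end{equation}
Now let $D,D'$ be the slopes at $x$ and $y=x+\delta$. Put $t=z(y)-z(x)$ and $\psi=\Phi(z(y))-\Phi(z(x))-Dt$. Let $\bar D\in\mathcal D$ hold the secant slopes, with $\bar D_{ii}=D_{ii}$ if $t_i=0$. Then
\begin{equation}\label{eq:grad}
t=Z\delta+M\psi=Z_{\bar D}\delta,\qquad \nabla f(y)-\nabla f(x)=Z_{D'}^\top E\lambda.
\end{equation}
If each $\phi_i''(z_i(x))$ exists, then $\nabla^2f(x)=Z^\top SZ$ with $S=\diag(\lambda\odot\Phi''(z(x)))$.
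\end{lemma}
The Hessian formula is that of \cite{SF}. In \eqref{eq:grad}, the vector $\lambda$ is evaluated at the anchor however distant $y$ is. All proofs are in Appendix~\ref{app}.

\subsection{The Optimal Global Bound}
\begin{definition}
For fixed weights, $L^\star$ is the supremum of $L_{\nabla f}$ over all biases and all admissible activations.
\end{definition}
Thus $L^\star$ is the best global bound that any method, efficient or not, can deduce from the weights and $(\alpha,\beta,\gamma)$.

\begin{proposition}\label{prop:star}
$L^\star=\gamma\max\big\{\sum_i|(\lambda_D)_i|(Z_Dv)_i^2:\ D\in\mathcal D,\ \|v\|_p\le1\big\}$.
\end{proposition}
The ratio $\LE/L^\star$ is unbounded even with two neurons. For $f(x)=s^2\phi(x_1/s)+s^{-2}\phi(sx_2)$ with $s\ge1$, we have $L^\star=\gamma$ and $\LE\ge\gamma s^2$.

\section{Efficient Estimation of Anchored and Local Curvature}
\subsection{Directional Bounds for Composed Functions}
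We keep track of the direction $u$ in which the output of a map $s$ is read:
\[
\kappa_s(x;u)=\sup_{y\ne x}\frac{\|(Ds(y)-Ds(x))^\top u\|_{q^*}}{\|y-x\|_p}.
\]
The supremum of $\kappa_s(x;u)$ over $\|u\|_{q^*}\le1$ is $L^{p,q}_{Ds}(x)$.

\begin{theorem}[Directional composition rule]\label{thm:comp}
Let $f,g$ be Lipschitz maps with Lipschitz Jacobians, and let $h=f\circ g$. For all $p,q\in[1,\infty]$ and all $x,u$,
\[
\kappa_h(x;u)\le\kappa_g\big(x;Df(g(x))^\top u\big)+\kappa_f(g(x);u)\,L_g^p(x)L_g^q.
\]
\end{theorem}
Taking suprema over $x$ and $u$ gives \eqref{eq:ESF}. Both \eqref{eq:ESF} and its anchored variant \cite[Theorem 3.2]{ESF} charge $g$ for its most curved output direction, multiplied by the global constant $L_f^q$. Here $g$ is charged for one known direction.

\subsection{Anchored Bounds for Sequential Neural Networks}
In a network, the known directions are the blocks of $\lambda$. By \eqref{eq:grad}, it remains to bound the gain from the input to the weighted pre-activations $|\lambda_i|^{1/2}z_i$. Let $D_0=\frac{\alpha+\beta}2I$, $\rho=\frac{\beta-\alpha}2$, $\hat Z=Z_{D_0}$ and $\hat M=\rho M_{D_0}$. Write $[X]$ for the vector of Euclidean row norms of a matrix $X$. Define
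\begin{equation}\label{eq:sdp}
\begin{split}
\LA(x)=\max_{V,U}\quad&\gamma\sum_{i=1}^N|\lambda_i|\,\|\Theta_i\|^2\\
\text{s.t.}\quad&\Theta=\hat ZV+\hat MU,\qquad [U]\le[\Theta],\qquad \|[V]\|_p\le1,
\end{split}
\end{equation}
where $V$ and $U$ have $n_0+N$ columns. In the Gram matrix of their rows, this is a convex program for $p\ge2$ and a semidefinite program for $p\in\{2,\infty\}$.

\begin{theorem}[Width-independent curvature estimation]\label{thm:main}
For every network \eqref{eq:net}, every anchor $x$ and every $p\in[2,\infty]$,
\[
L_{\nabla f}(x)\le\LA(x)\le 8^KL^\star.
\]
For $p=2$, also $\LA(x)\le\LE$. For $p\in\{2,\infty\}$, given $\lambda$, the value $\LA(x)$ can be approximated to any additive accuracy in polynomial time.
\end{theorem}

\begin{remark}\label{rem:bias}
For $\tanh$ and the sigmoid, with the sharp values of $\alpha,\beta,\gamma$, the theorem also holds when $L^\star$ is the supremum over the biases alone. For the vector map $F:x^0\mapsto x^K$ and $p=2$, solve \eqref{eq:sdp} for each output coordinate. The Euclidean norm of the $n_K$ values bounds $L^{2,2}_{DF}(x)$ and is at most $\sqrt{n_K}\,8^K\max_{\|c\|=1}L^\star$.
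\end{remark}

The exponential dependence on depth is necessary.
\begin{theorem}\label{thm:hard}
Let $p=2$, $\phi_i=\tanh$ and $(\alpha,\beta,\gamma)=(0,1,\max|\tanh''|)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a number in $[L_{\nabla f}(0),\,1.01^KL^\star]$ for every network \eqref{eq:net} with rational weights and zero biases.
\end{theorem}

\subsection{Local Bounds without Products of Layer Norms}
On a ball we can avoid this obstruction when no single neuron has much influence on another. Let $p=2$, and suppose that each $\phi_i''$ exists and is $\gamma'$-Lipschitz. For a matrix $P$, define
\[
\nu(P)=\|P\|_{\max}^{1/3}\|P\|^{2/3},\qquad
\mu(P)=\Big(\max_i\|P_i\|^2+\nu\big(\operatorname{off}(PP^\top)\big)\Big)^{1/2},
\]
where $\operatorname{off}$ sets the diagonal to zero. These quantities bound $\|P\|_{3/2\to3}$ and $\|P\|_{2\to3}$, respectively. The exponents arise because entrywise squaring maps $\ell_3$ to its dual $\ell_{3/2}$. At the anchor, put
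\[
a=\mu(Z),\qquad m=\nu(M),\qquad \sigma_1=\mu(M^\top SZ),\qquad \sigma_2=\nu(M^\top SM).
\]

\begin{theorem}[Curvature on a ball]\label{thm:ball}
Let $r>0$ satisfy $4\gamma amr\le1$, and put $\omega=4\gamma a^2r$. Then
\[
\|\nabla^2f(x)\|\le L_{\nabla f}(x,r)\le\LB(x,r):=\|\nabla^2f(x)\|+4\sigma_1\omega+2\sigma_2\omega^2+12\gamma'\|\lambda\|_\infty a^3r.
\]
\end{theorem}
Norms are taken only after the exact Jacobians have been multiplied, so cancellations between layers are retained.

\subsection{Summary of Algorithm}
\begin{enumerate}
\item Compute $Z$, $M$ and $\lambda$ at $x$.
\item Solve \eqref{eq:sdp} to obtain $\LA(x)$, which is valid at every radius.
\item If Theorem~\ref{thm:ball} applies at the target radius $r$, evaluate $\LB(x,r)$. This takes only matrix products and norms.
\item Certify with the smallest available bound.
\end{enumerate}

\section{Comparison with Existing Approaches}\label{sec:random}
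We compare the bounds on a model where the true curvature can be estimated. Let $p=2$, $\phi_i=\tanh$, $[\alpha,\beta]=[0,1]$, $H^k=I$ and $b^k=0$. The $n\times n$ matrices $W^k$ and $G^k$ have independent $\mathcal N(0,1/n)$ and $\mathcal N(0,1/(Kn))$ entries, respectively. Fix $c$ and $x$ with $\|c\|=1$ and $\|x\|=\sqrt n$.

Let $I_i$ be the exact range of $z_i$ on the unit ball about $x$. An \emph{interval bound} is any number that is at least
\[
\|Z_D^\top\diag(s\odot\lambda_D)Z_D\|\qquad\text{for all }D_{ii}\in\phi'(I_i),\ s_i\in\phi''(I_i).
\]
This covers every method that uses the activations only through separate ranges for each $\phi_i'$ and $\phi_i''$, as \cite{SF}, \cite{ShF} and Algorithm 1 of \cite{ESF} do. It allows exact local ranges and unlimited computation.

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ such that, for $2\le K\le n^{1/5}$, the following hold with probability $1-o(1)$ as $n\to\infty$.
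\begin{enumerate}
\item[(i)] $1/(C\sqrt n)\le\|\nabla^2f(x)\|\le C\sqrt{\log n/n}$.
\item[(ii)] $\LA(x)\le e^{C\sqrt K}\sqrt{\log n/n}$.
\item[(iii)] For every $0<r\le n^{1/8}$, Theorem~\ref{thm:ball} applies and, with $\theta=rK^{-1/6}$,
\[
\LB(x,r)\le\big(1+C(\theta+\theta^2)\sqrt{\log n}\big)\,L_{\nabla f}(x,r).
\]
\item[(iv)] The global and anchored rules of \cite{ESF}, applied layer by layer from the input, return at least $e^{\sqrt K/C}/C$, even with exact layer constants. Every interval bound is at least $e^{\sqrt K/C}/(C\sqrt n)$.
\end{enumerate}
\end{theorem}
Since $L_{\nabla f}(x)\ge\|\nabla^2f(x)\|$, at fixed depth $\LA(x)$ is within $O(\sqrt{\log n})$ of the true anchored constant. For $K/\log^3n\to\infty$ and fixed $r$, the bound $\LB(x,r)$ is asymptotically exact. The proof of (iv) also shows that interval bounds on the third derivative, the kind used in \cite{EF}, are at least $e^{\sqrt K/C}/(Cn)$.

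\section{Conclusion}
Using the exact sensitivities at the anchor gives a curvature bound whose guarantee is independent of width and has the best possible form in depth. On a ball, it also gives a bound that is asymptotically exact for deep Gaussian residual networks.

Our bounds must be recomputed at each anchor, and they do not approximate the global constant $L^\star$. We do not claim that $\LA$ improves on the anchored rule of \cite{ESF} for every network, although one can always take the smaller of the two. Theorem~\ref{thm:random} is asymptotic, and performance on trained models remains to be tested.

\section*{Impact Statement}
This work is theoretical. Its certificates cover only norm-bounded perturbations of the input.

\appendix
\section{Theorems and Proofs}\label{app}

\paragraph{Proof of Lemma~\ref{lem:id}}
Unrolling the skip connections gives $z=Ax+B\Phi(z)+b$ and $f=c_0^\top x+c_1^\top\Phi(z)$, with $B$ strictly block lower triangular. If $\Phi(z)$ is replaced by $Dz+e$, then $Z_D$, $M_D$ and $\lambda_D$ are $\partial z/\partial x$, $\partial z/\partial e$ and $\nabla_ef$. Hence
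\[
Z_D=(I-BD)^{-1}A,\qquad M_D=(I-BD)^{-1}B,\qquad \lambda_D^\top=c_1^\top(I-DB)^{-1}=c_1^\top(I+DM_D).
\]
The equations $(I-BD)Z_{D'}=A+BEZ_{D'}$ and $\lambda_{D'}^\top(I-DB)=c_1^\top+\lambda_{D'}^\top EB$ give \eqref{eq:res}. The formulas for $t$ follow from $t=A\delta+B(Dt+\psi)=A\delta+B\bar Dt$. Finally,
\[
(\nabla f(y)-\nabla f(x))^\top=c_1^\top(D'Z_{D'}-DZ)=c_1^\top(I+DM)EZ_{D'}=\lambda^\top EZ_{D'}.
\]
Letting $y\to x$ gives the Hessian. \qed

\paragraph{Proof of Proposition~\ref{prop:star}}
Since $|E_{ii}|\le\gamma|t_i|$, equation \eqref{eq:grad} and Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
v^\top(\nabla f(y)-\nabla f(x))\le\gamma\Big(\sum_i|\lambda_i|(Z_{\bar D}\delta)_i^2\Big)^{1/2}\Big(\sum_i|\lambda_i|(Z_{D'}v)_i^2\Big)^{1/2}.
\end{equation}
As $y\to x$, both $\bar D$ and $D'$ tend to $D$. So at every $x$, the stated maximum bounds $\limsup_{y\to x}\|\nabla f(y)-\nabla f(x)\|_{p^*}/\|y-x\|_p$. Applying this along segments bounds $L_{\nabla f}$.

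Conversely, let $D$ have diagonal entries in $(\alpha,\beta)$. Take zero biases and $\phi_i(0)=0$, and let $\phi_i'(s)$ be $D_{ii}+\gamma\operatorname{sign}((\lambda_D)_i)s$ clipped to $[\alpha,\beta]$. Then $v^\top\nabla^2f(0)v=\gamma\sum_i|(\lambda_D)_i|(Z_Dv)_i^2$. Such $D$ are dense in $\mathcal D$. \qed

\paragraph{Proof of Theorem~\ref{thm:comp}}
We split the difference in the opposite order to \cite[Theorem 3.2]{ESF}:
\[
Dh(y)-Dh(x)=Df(g(x))\big(Dg(y)-Dg(x)\big)+\big(Df(g(y))-Df(g(x))\big)Dg(y).
\]
Transpose, apply to $u$, and use $\|Dg(y)^\top\|_{q^*\to q^*}\le L_g^q$ and $\|g(y)-g(x)\|_p\le L_g^p(x)\|y-x\|_p$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
\emph{Validity.} Write $D\in\mathcal D$ as $D_0+\rho\Delta$ with $|\Delta_{ii}|\le1$. By \eqref{eq:res}, the vector $\zeta=Z_Dv$ satisfies
\begin{equation}\label{eq:zeta}
\zeta^k=\hat Z^kv+\sum_{j<k}\hat M^{kj}\Delta^j\zeta^j.
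\end{equation}
If $\|v\|_p\le1$, then $(V,U,\Theta)=(v,\Delta\zeta,\zeta)$, padded with zero columns, is feasible in \eqref{eq:sdp}. Thus the right side of \eqref{eq:cs} is at most $\LA(x)\|\delta\|_p\|v\|_p$.

\smallskip\noindent\emph{Comparison with $L^\star$.} Define
\[
\mathcal R_k=\{Z_D^kv:D\in\mathcal D,\ \|v\|_p\le1\},\qquad
\mathcal C_k=\operatorname{conv}\{\xi:|\xi|\le|\zeta|\text{ entrywise for some }\zeta\in\mathcal R_k\}.
\]
The set $\mathcal C_k$ is compact and convex, and it is closed under changing the signs of entries or shrinking them.

Taking $\Delta=0$ shows that $\hat Z^k$ maps the $\ell_p$ unit ball into $\mathcal C_k$. We also have $\hat M^{kj}\mathcal C_j\subseteq\mathcal C_k$ for $j<k$. To see this, write a generator of $\mathcal C_j$ as $\xi=\Delta^j\zeta^j$. Keep the vector $v$ and the earlier blocks of $\Delta$ that produce $\zeta^j$, use $\pm\Delta^j$ in layer $j$, and use zero in later layers. By \eqref{eq:zeta}, half the difference of the two resulting points of $\mathcal R_k$ is $\hat M^{kj}\xi$.

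Grothendieck's inequality states that $\sum_{i,l}T_{il}\langle u_i,u'_l\rangle\le K_G\max_{s,s'}\sum_{i,l}T_{il}s'_is_l$ for every real matrix $T$ and all vectors $u_i,u'_l$ of norm at most one. Here $s,s'$ range over sign vectors and $K_G<1.783$ \cite{Kri}. Given matrices $P,X$ and a vector $w$, apply it to $T_{il}=w_iP_{il}[X]_l$ and the normalized rows of $PX$ and $X$:
\[
w^\top[PX]\le K_G\max_{s,s'}\ w^\top\big(s'\odot P(s\odot[X])\big).
\]
By separation, if $P(s\odot[X])\in g\,\mathcal C_k$ for all sign vectors $s$, then $[PX]\in K_Gg\,\mathcal C_k$.

For a feasible point of \eqref{eq:sdp}, we have $[\Theta^k]\le[\hat Z^kV]+\sum_{j<k}[\hat M^{kj}U^j]$ and $[U^j]\le[\Theta^j]$. Induction on $k$ therefore gives
\[
[\Theta^k]\in g_k\,\mathcal C_k,\qquad g_k=K_G\Big(1+\sum_{j<k}g_j\Big)=K_G(1+K_G)^k.
\]

Let $F_k(\xi)=\gamma\sum_i|\lambda_i^k|\xi_i^2$. The block $Z_D^k$ depends only on the slopes before layer $k$, and $\lambda_D^k$ only on those after it. Given a point of $\mathcal R_k$, combine the earlier slopes that produce it with the later slopes of the anchor. Proposition~\ref{prop:star}, whose summands are nonnegative, then shows that $F_k\le L^\star$ on $\mathcal R_k$. By monotonicity and convexity, the same holds on $\mathcal C_k$. Hence
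\[
\LA(x)\le\sum_{k<K}g_k^2L^\star\le(1+K_G)^{2K}L^\star\le8^KL^\star.
\]

For Remark~\ref{rem:bias}, note that biases can realize any vector $z$ at a given input, and hence a dense set of slopes. In the combination above, place layer $k$ where $|\phi''|=\gamma$. Negating $z_i$ preserves $\phi'(z_i)$ and negates $\phi''(z_i)$, so all terms of the Hessian form can be made nonnegative. Thus $F_k\le\sup_bL_{\nabla f}$ on $\mathcal R_k$. The claim about vector outputs follows from Cauchy--Schwarz.

\smallskip\noindent\emph{Comparison with $\LE$.} Let $\hat H^k=H^k+\frac{\alpha+\beta}2G^kW^k$. Unrolling Algorithm 1 of \cite{ESF} gives
\[
\LE=\|c\|\sum_k\overline L_{Dh^k}\overline L_k^2\prod_{j>k}\overline L_{h^j},
\]
where $\overline L_{h^j}$ is a Lipschitz constant of $h^j$, $\overline L_0=1$, and
\[
\overline L_{k+1}=\|\hat H^k\cdots\hat H^0\|+\rho\sum_{j\le k}\|\hat H^k\cdots\hat H^{j+1}G^j\|\|W^j\|\overline L_j.
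\]
For a feasible point, put $X^0=V$ and $X^{k+1}=\hat H^kX^k+\rho G^kU^k$. Then $\Theta^k=W^kX^k$ and $\|U^k\|_F\le\|W^k\|\|X^k\|_F$. Unrolling and induction give $\|X^k\|_F\le\overline L_k$.

Let $\pi=J_{K,k+1}^\top c$ at the anchor, so that $\|\pi\|\le\|c\|\prod_{j>k}\overline L_{h^j}$, and let $s=\operatorname{sign}\lambda^k$. For any $w$,
\[
F_k(W^kw)=\gamma\,\pi^\top G^k\diag(s\odot W^kw)W^kw\le\gamma\|\pi\|\|w\|\,\|G^k\diag(s\odot W^kw)W^k\|_F.
\]
In the notation of \cite{ESF}, the Frobenius norm is $\|A^k(s\odot W^kw)\|\le\|A^k\|\|W^k\|\|w\|$. When $G^k=I$, it equals $\|TW^kw\|$ with $T=\diag([W^k])$. So $F_k(W^kw)\le\overline L_{Dh^k}\|\pi\|\|w\|^2$ for the layer estimates of their Theorems 3.8 and 3.9, and for that of Proposition 3.5, which is at least the first. Sum over the columns $w$ of $X^k$, and then over $k$.

\smallskip\noindent\emph{Running time.} Feasible Gram matrices have entries at most $2^{\poly}$ in the input size. Delete the neurons for which $\Theta_i$ is forced to vanish. Mutually orthogonal rows with $\|V_j\|^2=1/(2n_0)$ and $\|U_i\|^2=\|\Theta_i\|^2/2$ then give an interior point with margin $2^{-\poly}$. The ellipsoid method applies. \qed

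\paragraph{Proof of Theorem~\ref{thm:hard}}
Put $q=0.98^2$. By \cite{Has}, the gap version of weighted MAX-CUT is NP-hard for every ratio above $16/17$. After scaling, it is therefore NP-hard to distinguish a maximum cut of at least $1.01$ from one of at most $q$. We may assume that the total weight is at most $2$, since some cut carries half of it.

Following \cite{AN}, give a matrix $Q$ the two rows $\pm w(e_i-e_j)^\top$ for each edge $ij$ of weight $w$, and pad it with zeros to size $n\times n$. Then $Q\mathbf1=0$ and $\sum_{i,j}|Q_{ij}|\le8$. Moreover, $\max_{s,s'\in[0,1]^n}|s'^\top Qs|$ is attained at $0/1$ vectors and equals the maximum cut.

Let $\varepsilon=0.98^n$. The input consists of $\xi_0\in\mathbb R$ and $u_l,u_l'\in\mathbb R^n$ for $1\le l\le n$, the latter carried by skip connections. Define a network of depth $K=2n$ by
\[
z_l=\xi_{l-1}\mathbf1+\varepsilon u_l,\qquad z_l'=Q\Phi(z_l)+\varepsilon u_l',\qquad \xi_l=\mathbf1^\top\Phi(z_l'),\qquad f=\xi_n.
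\]
Then $\partial f/\partial\xi_0=\prod_l\Phi'(z_l')^\top Q\,\Phi'(z_l)$, which vanishes at the origin.

Suppose that $|s'^\top Qs|\ge1.01$ for $0/1$ vectors $s,s'$. Since $|\xi_l|\le n$ for $l\ge1$, an input of norm at most $\poly(n)/\varepsilon$ gives $z_l=10(\mathbf1-s)$ and $z_l'=10(\mathbf1-s')$ for all $l$. Each factor then has modulus at least $1.01-16\tanh'(10)>1$. Hence $L_{\nabla f}(0)\ge\varepsilon/\poly(n)$.

Suppose instead that the maximum cut is at most $q$. For any $D\in\mathcal D$ and unit $v$, the linearized states obey $|\dot\xi_l|\le q|\dot\xi_{l-1}|+(n+8)\varepsilon$. So in block $l$, the entries of $Z_Dv$ have modulus at most $\poly(n)(q^l+\varepsilon)$, and those of $\lambda_D$ at most $8q^{n-l}$. As $q^n=\varepsilon^2$, Proposition~\ref{prop:star} gives
\[
L^\star\le\poly(n)\sum_{l=1}^nq^{n-l}(q^{2l}+\varepsilon^2)\le\poly(n)\,\varepsilon^2.
\]
The algorithm then returns at most $\poly(n)(1.01^2\cdot0.98)^n\varepsilon$. Since $1.01^2\cdot0.98<1$, it separates the two cases for large $n$. \qed

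\paragraph{Proof of Theorem~\ref{thm:ball}}
Riesz--Thorin interpolation between $\ell_1\to\ell_\infty$ and $\ell_2\to\ell_2$ gives $\|P\|_{3/2\to3}\le\nu(P)$. Separating the diagonal of $PP^\top$ gives $\|P\|_{2\to3}^2=\|PP^\top\|_{3/2\to3}\le\mu(P)^2$. We combine these with a continuity argument, as is customary for small-data estimates in dispersive equations.

If $a=0$, then every $Z_{D'}$ vanishes by \eqref{eq:res}, and $f$ is affine. So let $a>0$. Use the notation of Lemma~\ref{lem:id} with $\|\delta\|\le r$, and put $\ell=\|\lambda\|_\infty$.

\smallskip\noindent\emph{Pre-activations.} Since $|\psi_i|\le\gamma t_i^2/2$, equation \eqref{eq:grad} gives $\|t\|_3\le ar+\frac12\gamma m\|t\|_3^2$. The value $\|t\|_3=2ar$ violates this inequality, and $t=0$ when $\delta=0$. By continuity, on the whole ball,
\begin{equation}\label{eq:boot}
\|t\|_3\le2ar,\qquad \|\psi\|_{3/2}\le\omega r/2,\qquad \|E\|_{3\to3/2}\le2\gamma ar.
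\end{equation}
In particular, $ME$ and $M^\top E$ have norm at most $1/2$ on $\ell_3$.

\smallskip\noindent\emph{Forward sensitivities.} For a unit $v$, let $\zeta=Z_{D'}v$ and $w=E\zeta$. By \eqref{eq:res}, $\zeta=Zv+Mw$, so $\|\zeta\|_3\le2a$ and $\|w\|_{3/2}\le\omega$. Expanding the quadratic form gives
\begin{equation}\label{eq:fwd}
|\zeta^\top S\zeta-v^\top\nabla^2f(x)v|\le2\sigma_1\omega+\sigma_2\omega^2.
\end{equation}

\smallskip\noindent\emph{Backward sensitivities.} Taylor's theorem gives $E\lambda=St+e$ with $|e_i|\le\gamma'\ell t_i^2/2$. By \eqref{eq:res} and $t=Z\delta+M\psi$,
\[
\|\lambda_{D'}-\lambda\|_3\le2\|M^\top E\lambda\|_3\le2\sigma_1r+\sigma_2\omega r+4m\gamma'\ell a^2r^2.
\]
Let $S'$ be the matrix $S$ evaluated at $y$. Using $4\gamma amr\le1$, the diagonal of $S'-S$ has $\ell_3$ norm at most
\[
\gamma\|\lambda_{D'}-\lambda\|_3+\gamma'\ell\|t\|_3\le\gamma r(2\sigma_1+\sigma_2\omega)+3\gamma'\ell ar.
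\]
H\"older's inequality now gives $|\zeta^\top(S'-S)\zeta|\le2\sigma_1\omega+\sigma_2\omega^2+12\gamma'\ell a^3r$. Since $v^\top\nabla^2f(y)v=\zeta^\top S'\zeta$, adding \eqref{eq:fwd} yields $\|\nabla^2f(y)\|\le\LB(x,r)$. Finally, $L_{\nabla f}(x,r)$ is the maximum of $\|\nabla^2f\|$ on the ball. \qed

\section{Proof of Theorem~\ref{thm:random}}
Below, $C$ is an absolute constant that may change between occurrences, and $\epsilon_n=\sqrt{\log n/n}$. We reveal the matrices in the order $W^0,G^0,W^1,G^1,\dots$. Let $w_i^k$ be the rows of $W^k$ and $g_i^k$ the columns of $G^k$, both viewed as column vectors. Each estimate below fails, on the event that the earlier ones hold, with probability $O(n^{-10})$. We use $O(n^3)$ such estimates, so they hold simultaneously with probability $1-o(1)$.

We use standard Gaussian bounds \cite{Ver}: $\|W^k\|\le3$, $\|G^k\|\le3/\sqrt K$, $\|w_i^k\|\ge1/2$, and
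\begin{equation}\label{eq:conc}
\|Y^\top\xi\|\ge\|Y\|_F-C\|Y\|\sqrt{\log n}
\end{equation}
for a standard Gaussian vector $\xi$ independent of $Y$. We also use a martingale bound. Suppose each $\xi_i$ is a standard Gaussian independent of the past, and each $B_i$ is a symmetric $d\times d$ matrix determined by the past. Then
\begin{equation}\label{eq:mart}
\mathbb P\Big(\exists k:\ \Big\|\sum_{i\le k}\xi_iB_i\Big\|\ge s\ \text{ and }\ \Big\|\sum_{i\le k}B_i^2\Big\|\le\sigma^2\Big)\le2d\,e^{-s^2/(2\sigma^2)}.
\end{equation}
This follows from \cite[Theorem 2.3]{Tro} and $\mathbb Ee^{\theta\xi B}=e^{\theta^2B^2/2}$.

\begin{lemma}\label{lem:growth}
Let $X_j=0$ and $X_{l+1}=X_l+G^lY_l$, where $Y_l$ is determined before $G^l$ is revealed. Let $\Gamma>0$, and let $\Omega$ be an event on which $\|G^l\|\le3/\sqrt K$ and $\|Y_l\|_F\le\Gamma(1+\|X_l\|_F)$ for all $l$. For $j<k\le K$,
\[
\mathbb P\big(\Omega\text{ and }\|X_k\|_F^2>e^{18\Gamma^2+8\Gamma}(k-j)/K\big)\le2e^{-4n}.
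\]
\end{lemma}
\begin{proof}
Put $\tau=(k-j)/K$ and $\Pi_l=\tau+\|X_l\|_F^2$. On $\Omega$ we have $\|Y_l\|_F^2\le2\Gamma^2\Pi_l/\tau$, and so
\[
\log\frac{\Pi_{l+1}}{\Pi_l}\le\frac{2\langle X_l,G^lY_l\rangle}{\Pi_l}+\frac{18\Gamma^2}{k-j}.
\]
The first term is conditionally a centered Gaussian. Its variance is at most $4\|X_l\|_F^2\|Y_l\|_F^2/(Kn\Pi_l^2)$, which on $\Omega$ is at most $8\Gamma^2/((k-j)n)$. Sum over $j\le l<k$ and apply \eqref{eq:mart} with $d=1$ and $s=8\Gamma$.
\end{proof}

\paragraph{Step 1: Derivatives at the anchor.}
Apply Lemma~\ref{lem:growth} to $(x^k-x)/\sqrt n$ and to $(J_{k,j}-I)v$, where $v$ ranges over a $1/2$-net of the sphere of size at most $5^n$. This gives
\begin{equation}\label{eq:J}
\|x^k-x\|\le C\sqrt{nk/K},\qquad \|J_{k,j}-I\|\le C\sqrt{(k-j)/K}.
\end{equation}
Fix $j$, and let $X_k(v)$ be the derivative of $J_{k,j}$ with respect to $x^j$ in the direction $v$. Then $X_j=0$ and $X_{k+1}=X_k+G^kY_k$, where
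\[
Y_k=D^kW^kX_k+R_k,\qquad R_k=\diag\big(\Phi''(z^k)\odot W^kJ_{k,j}v\big)W^kJ_{k,j}.
\]
By \eqref{eq:J}, $\|R_k\|_F\le C\|v\|$. Since $X_k(v)$ is linear in $v$, the lemma and the same net give
\begin{equation}\label{eq:X}
\|X_k(v)\|_F\le C\sqrt{(k-j)/K},\qquad \|Y_k(v)\|_F\le C\qquad\text{for all unit }v.
\end{equation}

Let $P_j$ be the Hessian of $x^j\mapsto f$ at the anchor, and $B_i^k$ that of $x^j\mapsto\phi(z_i^k)$. Then $P_j=\sum_{k\ge j}\sum_i(c^\top g_i^k)B_i^k$. Each $B_i^k$ is determined before $G^k$, and $B_i^kv$ is row $i$ of $Y_k(v)$. Hence $\|\sum_i(B_i^k)^2\|\le C$, and \eqref{eq:mart} gives
\begin{equation}\label{eq:P}
\|P_j\|\le C\epsilon_n,
\end{equation}
with the same bound for the partial sums over $k$. This proves the upper bound in (i).

Let $e$ be a fixed unit vector and $u$ a unit vector determined before $W^j$. The martingale $e^\top(J_{k,j}-I)u=\sum_{l=j}^{k-1}e^\top G^lD^lW^lJ_{l,j}u$ has total conditional variance at most $C/n$, so it is $O(\epsilon_n)$. Take first $e=c$ and $u=g_i^{j-1}/\|g_i^{j-1}\|$, noting that $|c^\top g_i^{j-1}|\le C\epsilon_n/\sqrt K$. Then take $e=u$ to be each coordinate vector. We obtain
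\begin{equation}\label{eq:lam}
\|\lambda\|_\infty\le C\epsilon_n/\sqrt K,\qquad \|J_{k,0}\|_F\ge(1-o(1))\sqrt n.
\end{equation}

\paragraph{Step 2: Our two bounds.}
The matrices $X^k$ in the proof of Theorem~\ref{thm:main} satisfy $\|X^{k+1}\|_F\le(1+9/\sqrt K)\|X^k\|_F$. Thus $\LA(x)\le9\gamma Ke^{18\sqrt K}\|\lambda\|_\infty$, which gives (ii).

Summing over blocks gives $\|Z\|,\|M\|\le C\sqrt K$, and the rows of $Z$ have norm at most $C$. An entry of $M$ has the form $w_i^{k\top}J_{k,j+1}g_l^j$ with $j<k$, or is zero. An off-diagonal entry of $ZZ^\top$ has the form $w_i^{k\top}J_{k,0}J_{j,0}^\top w_l^j$ with $j\le k$ and $(j,l)\ne(k,i)$. In both cases $w_i^k$ is independent of the vector it multiplies, so the entries are $O(\epsilon_n/\sqrt K)$ and $O(\epsilon_n)$, respectively. Also $\|\operatorname{off}(PP^\top)\|\le\|P\|^2$ for every $P$. Therefore
\[
m\le C\epsilon_n^{1/3}K^{1/6}=o(n^{-1/8}),\qquad a^2\le C+C\epsilon_n^{1/3}K^{2/3}\le C.
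\]
So Theorem~\ref{thm:ball} applies for all $r\le n^{1/8}$.

By Lemma~\ref{lem:id}, $P_j=\sum_{k\ge j}(W^kJ_{k,j})^\top S^kW^kJ_{k,j}$. Consequently
\[
(M^\top SZ)^j=G^{j\top}P_{j+1}J_{j+1,0},\qquad (M^\top SM)^{jl}=G^{j\top}P_{j+1}J_{j+1,l+1}G^l\quad(l\le j).
\]
By \eqref{eq:P}, these blocks have norms $O(\epsilon_n/\sqrt K)$ and $O(\epsilon_n/K)$, so both full matrices have norm $O(\epsilon_n)$. Thus $\sigma_1\le C\epsilon_nK^{-1/6}$ and $\sigma_2\le C\epsilon_nK^{-1/3}$. With \eqref{eq:lam},
\[
\LB(x,r)\le\|\nabla^2f(x)\|+C\epsilon_n(\theta+\theta^2).
\]
This gives (iii) once the lower bound in (i) is proved.

\paragraph{Step 3: The lower bound on the Hessian.}
Let $u,e$ be unit vectors determined before $W^k$. Call an index $i$ \emph{good} for $(u,e)$ if
\[
0.1\frac{\|x^k\|}{\sqrt n}\le|z_i^k|\le2\frac{\|x^k\|}{\sqrt n},\qquad |u^\top w_i^k|\ge\frac{0.1}{\sqrt n},\qquad |e^\top g_i^k|\ge\frac{0.1}{\sqrt{Kn}}.
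\]
Given the past, each of the four inequalities fails with probability at most $0.08$, and different indices are independent. By Hoeffding's inequality, at least $n/2$ indices are good.

Take $j=0$ in Step 1 and fix a unit $v$. Let $\tau_0>0$ be a small constant. For $k\le\tau_0K$, \eqref{eq:J} gives $\|J_{k,0}-I\|\le1/2$ and $\|x^k\|/\sqrt n\in[1/2,3/2]$. Take $u$ along $J_{k,0}v$ and $e=c$. A good index has $0.05\le|z_i^k|\le3$, where $|\tanh''|$ is bounded below, so its row of $R_k$ has norm at least $1/(C\sqrt n)$. Hence $\|R_k\|_F\ge\rho_0$ for a constant $\rho_0>0$ that does not depend on $\tau_0$. Decreasing $\tau_0$ and using \eqref{eq:X}, we get $\|Y_k\|_F\ge\rho_0/2$ for $0\le k\le\tau_0K$.

For every $k$, independence gives $\|W^kJ_{k,0}v\|_\infty\le C\epsilon_n$, so $\|R_k\|\le C\epsilon_n$. From $X_k=\sum_{l<k}J_{k,l+1}G^lR_l$ we obtain $\|Y_k\|\le C\sqrt K\epsilon_n$. Put $\eta_k=X_k^\top c$. Then $\eta_K=\nabla^2f(x)v$, and $\|\eta_k\|\le C\epsilon_n$ by the bound on the partial sums in \eqref{eq:P}. Moreover,
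\[
\|\eta_K\|^2=\sum_k\|Y_k^\top G^{k\top}c\|^2+2\sum_kc^\top G^kY_k\eta_k.
\]
By \eqref{eq:conc}, each term of the first sum with $k\le\tau_0K$ is at least $1/(CKn)$, and there are at least $\tau_0K$ of them. The second sum is a martingale with total conditional variance at most $CK\epsilon_n^4/n$, so it is $O(\sqrt K\epsilon_n^3)=o(1/n)$. Thus $\|\eta_K\|^2\ge1/(Cn)$. This completes (i) and (iii).

\paragraph{Step 4: Earlier bounds.}
By \eqref{eq:conc} and \eqref{eq:lam}, every row of $Z$ has norm at least $3/4$. On the unit ball, \eqref{eq:boot} gives $\|t-Z\delta\|_\infty\le m\omega/2=o(1)$. Moving along $\pm Z_i$ shows that $I_i$ contains $I_i'=[z_i-\frac12,z_i+\frac12]$. For $|z_i|\le C$, the images of $I_i'$ under $\phi'$, $\phi''$ and $\phi'''$ have length at least $1/C$, by analyticity and compactness.

We now choose slopes $\tilde D$ greedily. Fix a unit $u_0$ and set $u_{k+1}=(I+G^k\tilde D^kW^k)u_k$. With $u=u_k/\|u_k\|$, let $\tilde D^k_{ii}$ be the endpoint of $\phi'(I_i')$ that maximizes $\tilde D^k_{ii}(u^\top g_i^k)(u^\top w_i^k)$. Then $u_k$ is determined before $W^k$. If $d_i$ and $\rho_i$ are the midpoint and half-length of $\phi'(I_i')$, then
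\[
u^\top G^k\tilde D^kW^ku=\sum_id_i(u^\top g_i^k)(u^\top w_i^k)+\sum_i\rho_i|u^\top g_i^k||u^\top w_i^k|.
\]
The first sum is conditionally Gaussian and is $O(\epsilon_n/\sqrt K)$. The indices that are good for $(u,u)$ contribute at least $1/(C\sqrt K)$ to the second. Hence
\begin{equation}\label{eq:greedy}
\|u_{k+1}\|\ge\big(1+1/(C\sqrt K)\big)\|u_k\|.
\end{equation}

Consider the form $\sum_is_i(\lambda_{\tilde D})_i(Z_{\tilde D}u_0)_i^2$, and vary $s_i\in\phi''(I_i')$ in the last layer only. The coefficient of $s_i$ there is $(c^\top g_i^{K-1})(u_{K-1}^\top w_i^{K-1})^2$. Using the indices that are good for $(u_{K-1}/\|u_{K-1}\|,c)$, the form varies by at least $\|u_{K-1}\|^2/(C\sqrt{Kn})$. An interval bound is at least half of this. By \eqref{eq:greedy}, after enlarging $C$, it is at least $e^{\sqrt K/C}/(C\sqrt n)$.

In the chain-rule expression for the third derivative along $u_0$, the value $\phi'''$ of neuron $i$ in the last layer has coefficient $(c^\top g_i^{K-1})(u_{K-1}^\top w_i^{K-1})^3$. The same argument gives the lower bound $e^{\sqrt K/C}/(Cn)$.

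Finally, either recursion of \cite{ESF} returns at least $L^{2,2}_{Dh^0}(x)$ times the product of the global Lipschitz constants of $h^1,\dots,h^{K-1}$. Each $W^k$ is almost surely invertible, so $\tilde D^k$ occurs at some input of $h^k$. By \eqref{eq:greedy}, each of these constants is at least $1+1/(C\sqrt K)$. If $c$ is merged into the last layer, its constant is still at least $1$, because $h^{K-1}$ is a bounded perturbation of the identity.

Let $i$ be the first index with $0.1\le|z_i^0|\le2$, and put $v=w_i^0/\|w_i^0\|$. The vector $\xi=\Phi''(z^0)\odot W^0v\odot W^0v$ has norm at least $1/C$ and is independent of $G^0$. Therefore $L^{2,2}_{Dh^0}(x)\ge\|G^0\xi\|\ge1/(C\sqrt K)$. The whole product is at least $e^{\sqrt K/C}/C$, which proves (iv). \qed

\end{document}
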